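# The Price of Unknown Task Relationships in Differentially Private Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Personalized federated learning must discover how tasks are related, through a server that users do not trust. This paper determines how many devices that takes. Each of $m$ devices holds $n$ records from its own arbitrary distribution, with features in the $\ell_1$ unit ball of $\mathbb R^d$. The benchmark gives every device a signed mixture of $k\ge2$ unknown shared linear models with weights in $[-1,1]$. Let $m=d^{A+o(1)}$ for a fixed $A>0$ that is not an even integer, and let $q=\lfloor A/2\rfloor$. For $n=d^{o(1)}$, fixed $\epsilon\le1$ and $\delta=m^{-2}$, the minimax excess hinge risk of interactive $(\epsilon,\delta)$-differentially private protocols is of order $\min\{1,k^{1/(2q)}/\sqrt n\}$. This holds when whole devices are protected. It also holds when only single records are protected, provided $n=o(k^{1/q}\log d)$. For $k=d^{o(1)}$ and $A>2$, constant accuracy therefore takes $\Theta(k^{1/q})$ records per device, against $O(\log k)$ with a trusted server. The optimal protocol learns a higher-order analogue of the task covariance and returns nonlinear predictors. If the model norm may be as large as $d$ and $n$ is polylogarithmic, two types of users already require superpolynomially many devices.**

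## I. Introduction

A phone that learns its owner's use of language sees few labelled messages. Other phones could help, but only those whose owners use words in a similar way, and nobody knows in advance which ones these are.

Hu, Guo, Li, Pei and Gong [1] formulate this problem with three requirements. Every device gets its own model, the relationships between tasks are learned from data, and all uploads are differentially private against the server. Building on [2], they learn a task covariance matrix from noisy updates and measure the accuracy experimentally. Two questions remain. What accuracy can any protocol reach under these requirements? Is a covariance matrix the right object to learn?

We answer both for bounded linear models that are mixtures of $k$ unknown prototypes, with $\ell_1$-normalized features such as word frequencies. The answer is a staircase in the number of devices. The table gives the records per device needed for a fixed excess hinge risk below $1/2$. It assumes $m=d^{A+o(1)}$ with $A>2$, $2\le k=d^{o(1)}$, fixed $\epsilon\le 1$ and $\delta=m^{-2}$.

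| Relationships | Server | Records per device |
|---|---|---|
| known | untrusted | $1$ |
| unknown | trusted | $O(\log k)$ |
| unknown | untrusted, $2<A<4$ | $\Theta(k)$ |
| unknown | untrusted, $2q<A<2q+2$ | $\Theta(k^{1/q})$ |

The first two rows follow from standard arguments. Our contributions are the following.

- We give a protocol with excess risk $O(k^{1/(2q)}\sqrt{q/n})$ for every bounded convex Lipschitz loss. It uses $d^{2q}(2n)^{O(q)}/\epsilon^2$ devices, up to logarithms, and protects each device's entire dataset.
- We prove a lower bound for all interactive protocols, which matches in the regime stated in the abstract. In that regime a covariance matrix gives the optimal rate between $d^2$ and $d^4$ devices, and higher moments give strictly better rates afterwards.
- We show that bounded weights are needed. With norms up to $d$ and polylogarithmic $n$, no polynomial number of devices suffices, even for two types.

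Sections II and III give the tools and the setting. Section IV states the main theorem and the protocol, which Sections V and VI analyze. Section VII proves the lower bounds, Section VIII discusses earlier work, and Section IX concludes.

## II. Preliminaries

A mechanism is $(\epsilon,\delta)$-differentially private (DP) if its output laws on neighboring inputs satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$. We write TV for total variation distance and $\|\cdot\|_{\max}$ for the largest absolute entry. The positive part of a symmetric matrix $Y$ is $Y_+$.

**Fact 1 (Gaussian composition [4], [5]).** *Consider adaptively chosen Gaussian mechanisms whose squared ratios of sensitivity to noise standard deviation sum to at most $\mu^2$. Their moments accountant at $\gamma$ is at most $\mu^2\gamma(\gamma+1)/2$. Their KL divergence on neighboring inputs is at most $\mu^2/2$.*

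Pinsker's inequality then gives $\mathrm{TV}\le\mu/2$. For $\epsilon\le1$ and $\delta\le1/2$, the tail bound of [4] at $\gamma=\lceil2\ln(1/\delta)/\epsilon\rceil$ gives $(\epsilon,\delta)$-DP whenever $\mu^2\le\epsilon^2/(5\ln(1/\delta))$.

**Fact 2 (Contraction [6]).** *For independent uniform signs $s_i$, 1-Lipschitz functions $\ell_i$, and bounded functions $p_i,c$ of a parameter $\vartheta$,*
$$\mathbb E\sup_\vartheta\Big[c(\vartheta)+\sum_is_i\ell_i(p_i(\vartheta))\Big]\le\mathbb E\sup_\vartheta\Big[c(\vartheta)+\sum_is_ip_i(\vartheta)\Big].$$

We also use the rectangle property of protocols: if the parties' inputs and coins are independent, they remain independent given the transcript $\tau$. It has the following known consequence.

**Fact 3 ([7], [8]).** *Let the inputs $Z_t$ be independent, and let $P$ be the law of $\tau$. Let $P'$ be its law after the law of each $Z_t$ is multiplied by a density $g_t$. With $R_t=\mathbb E_P[g_t(Z_t)\mid\tau]$,*
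$$\mathrm{TV}(P,P')^2\le4\sum_t\mathbb E_P(\sqrt{R_t}-1)^2 .$$

*Proof:* Put $\psi_J=\prod_{t\in J}\sqrt{R_t}$. By the rectangle property, $\psi_J^2$ is the density of $\tau$ when only the inputs in $J$ are changed. So for disjoint $J,J'$ we have $\|\psi_J-\psi_{J'}\|=\|\psi_{J\cup J'}-1\|$ in $L^2(P)$.

For $s$ disjoint sets, $\sum_{i<j}\|\psi_{J_i}-\psi_{J_j}\|^2\le s\sum_i\|\psi_{J_i}-1\|^2$. Merging them along the best perfect matching therefore multiplies $\sum_i\|\psi_{J_i}-1\|^2$ by at most $s/(s-1)$. Start from singletons, padded to a power of two, and note that $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. Finally, $\mathrm{TV}(P,P')\le\|\psi_{\rm all}-1\|$. ∎

## III. Problem Setting

Device $t\in[m]$ holds $n$ independent records $(x_t^i,y_t^i)$ from its own distribution $P_t$, independently of the other devices. Features satisfy $\|x\|_1\le1$, and the distributions are otherwise arbitrary. On $[-1,1]$, the loss $\ell(\cdot,y)$ is convex and 1-Lipschitz, with values in $[0,2]$. The hinge loss $\max\{0,1-yp\}$ used in [1] is an example.

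The benchmark is
$$\mathrm{OPT}_k=\inf_{U\in[-1,1]^{d\times k},\ \|v_t\|_1\le1}\ \frac1m\sum_{t=1}^m\mathbb E_{P_t}\,\ell(\langle Uv_t,x\rangle,y).$$
The columns of $U$ are shared prototypes, and the vectors $v_t$ describe the task relationships. Clustering the devices into $k$ types is a special case.

At the end of a protocol, device $t$ forms a predictor $f_t$ from the transcript and its own records. It keeps $f_t$, which need not be linear. The *excess risk* is
$$\frac1m\sum_t\mathbb E\,\ell(f_t(x),y)-\mathrm{OPT}_k,$$
where the $t$-th term uses a fresh record from $P_t$.

The regularizer of [1] is $\operatorname{tr}(W\Omega^{-1}W^\top)$, where $W=[w_1,\dots,w_m]$. Its infimum over task covariances $\Omega$ of trace one is the squared trace norm of $W$. This also equals the infimum of $\sum_tw_t^\top K^{-1}w_t$ over positive definite $K$ of trace one [3]. Learning $\Omega$ thus amounts to learning a small ellipsoid around the models. We will learn one around their tensor powers $w_t^{\otimes q}$.

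## IV. Privacy-Preserving Distributed Framework

### A. Threat Model and Main Result

Devices communicate only through the server. They share no secrets and rely on no computational assumptions. The transcript is everything the server sees. Any finite number of rounds is allowed, and devices may keep state.

A protocol is *record-level private* if its transcript is $(\epsilon,\delta)$-DP under a change of one record. This is the goal of [1]. It is *device-level private* if the same holds under a change of one device's entire dataset, which is a stronger requirement.

**Theorem 1 (Minimax risk).** *Fix $\epsilon\in(0,1]$ and a number $A>0$ that is not an even integer, and put $q=\lfloor A/2\rfloor$. Let $d\to\infty$ with $m=d^{A+o(1)}$, $n=d^{o(1)}$, $k\ge2$ and $\delta=m^{-2}$. In the setting of Section III, the minimax excess hinge risk of device-level private protocols is*
$$\Theta_q\Big(\min\Big\{1,\frac{k^{1/(2q)}}{\sqrt n}\Big\}\Big).$$
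*The same holds for record-level private protocols if $n=o(k^{1/q}\log d)$. For $q=0$, read both powers of $k$ as $\infty$.*

The proof is completed in Section VII.

### B. Proposed Scheme

Fix an integer $q\ge1$ with $\alpha:=k^{1/(2q)}\sqrt{q/n}\le1$. For a large absolute constant $C$, set
$$D=d^q,\quad\theta=\frac\alpha k,\quad\Gamma=4n^{4q},\quad\Lambda=\Big\lceil\frac{Cq\Gamma}\theta\ln(2d)\Big\rceil,\quad\sigma=\frac1{D\Lambda^2}.$$
Since $k\le n^q$ and $q\le n$, we have $\Lambda\le(2n)^{O(q)}\ln(2d)$.

*1) Local objective:* A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2q$ in $z\in\mathbb R^n$. It must satisfy $\tilde{\mathbb E}1=1$, be nonnegative on squares, and give every monomial a value in $[-1,1]$. These functionals form a compact convex set. Write
$$p=\tilde{\mathbb E}z,\qquad M=\tilde{\mathbb E}\,z^{\otimes q}(z^{\otimes q})^\top.$$

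Let $X\in\mathbb R^{d\times n}$ hold a device's features. For $I\in[n]^q$, let $x_I\in\mathbb R^D$ be column $I$ of $X^{\otimes q}$, so that $\|x_I\|_1\le1$. For a symmetric $D\times D$ matrix $K$, put $K_X=(X^{\otimes q})^\top KX^{\otimes q}$. Device $t$ uses
$$\phi_t(K)=\min_{\tilde{\mathbb E}}\Big\{\frac1n\sum_i\ell(p_i,y_t^i)+2\|(M-K_X)_+\|_F^2\Big\},\qquad A_t=-\nabla\phi_t(K).\tag{1}$$

Its frequency vector is $\pi^t=\sum_I\omega_I|x_I|$, with absolute values taken entrywise. Here
$$\omega_I=\frac{\sum_{I'}\mathbb E[s_Is_{I'}]}{\mathbb E(\sum_is_i)^{2q}},\qquad s_I=s_{I_1}\cdots s_{I_q},$$
for independent uniform signs $s_i$. The weights $\omega_I$ sum to one, and each is at least $n^{-2q}$. Both $\phi_t$ and $\pi^t$ are invariant under reordering the records.

*2) Reports:* To *report* a vector, a device sends it with fresh $\mathcal N(0,m\sigma^2I)$ noise added. The server uses only the average of the $m$ reports, whose noise is $\mathcal N(0,\sigma^2I)$.

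The devices first report $\pi^t$. From the average $\hat\pi$, the server sets $\pi_a=\max\{\hat\pi_a+2/D,1/D\}$. Write
$$\Pi=\operatorname{diag}(\pi),\qquad\operatorname{tr}_\pi K=\sum_a\pi_aK_{aa},\qquad\bar A=\frac1m\sum_tA_t.$$

*3) Search for a direction:* Given sets $V_0\supseteq V_1\supseteq\cdots$ of coordinates, let $P_j$ be the projection onto $V_j$. A *run* is the recursion
$$u_0=0,\qquad u_{j+1}=u_j+\eta P_j\big(\Pi^{-1}(\bar Au_j+\zeta_j)-\theta u_j\big),\qquad\eta=\frac1{4\Gamma}.\tag{2}$$
The server obtains $\bar Au_j+\zeta_j$ by asking the devices to report $A_tu_j$. Devices first clip $u_j$ to $[-\Lambda,\Lambda]^D$.

The privacy noise $\zeta_j$ starts the motion, and useful directions amplify it. A coordinate is frozen once its variance reaches about one, which keeps the sensitivity small. Freezing is decided from separate runs, so each run stays Gaussian.

**Algorithm 1: Private Order-$q$ Relationship Learning**

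1. Compute $\pi$. Set $K=0$, $H=\Lambda^5$ and $T=\Lambda^2$.
2. For $r=1,\dots,H$:
   - Broadcast $K$. Each device computes $A_t$. Set $V_0=[D]$.
   - For $j=1,\dots,T$: make $\Lambda^8$ fresh runs from $u_0$ to $u_j$, let $\hat\Sigma_j$ be the mean of $u_ju_j^\top$ over them, and set $V_j=\{a\in V_{j-1}:(\hat\Sigma_j)_{aa}\le1\}$.
   - If $\sum_{a\notin V_T}\pi_a\le\theta/\Gamma$, set $E=0$. Otherwise set $E=8\hat\Sigma_T/(\theta\operatorname{tr}_\pi\hat\Sigma_T)$.
   - Set $K\leftarrow K+\frac2{r+1}(E-K)$.
3. Broadcast $K$.

*4) Prediction:* Device $t$ draws uniform signs $s_1,\dots,s_{n-1}$ and sets $s_n=1$. To predict at $x$, it replaces the last column of $X$ by $x$ and minimizes
$$\frac2n\sum_{i:s_i=-1}\ell(p_i,y_t^i)+2\|(M-K_X)_+\|_F^2\tag{3}$$
over pseudo-expectations. It takes the minimizer whose vector of moments has least Euclidean norm, and returns $f_t(x)=p_n$.

For fixed $q$, every step is linear algebra or a convex program of polynomial size.

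## V. Convergence Analysis

The outer loop is the Frank–Wolfe method for
$$\Psi(K)=\frac1m\sum_t\phi_t(K)+\frac\theta4\operatorname{tr}_\pi K .$$
Fix benchmark parameters $U$ and $v_1,\dots,v_m$. Let $\hat L_t$ be the empirical loss of $Uv_t$ on device $t$, and put $K^*=\sum_{j\le k}U_j^{\otimes q}(U_j^{\otimes q})^\top$.

**Lemma 1.** *The function $\phi_t$ is nonnegative, convex and differentiable. It satisfies $\phi_t(0)\le2$, $\phi_t(K^*)\le\hat L_t$, and*
$$\phi_t(K+Y)\le\phi_t(K)-\langle A_t,Y\rangle+2n^{2q}\|Y\|_{\max}^2 .$$
*If $K\succeq0$, then $A_t\succeq0$ and $\sum_b|(A_t)_{ab}|\le\Gamma\pi_a^t$ for every $a$.*

*Proof:* See Appendix A. ∎

**Lemma 2.** *For any data, the following hold with probability at least $1-1/\Lambda$. First, $\pi\ge\frac1m\sum_t\pi^t$ entrywise. Second, every outer iteration falls in one of two cases:*

*(i) $E=0$, and $w^\top\bar Aw\le18\theta$ for all $w\in[-1,1]^D$;*

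*(ii) $\operatorname{tr}_\pi E=8/\theta$, $\langle\bar A,E\rangle\ge4$ and $\|E\|_{\max}\le\Lambda^2$.*

*Proof:* See Appendix B. ∎

Lemma 2 tolerates noise of order $1/D$ per coordinate. This is why about $D^2=d^{2q}$ devices suffice.

**Theorem 2 (Convergence).** *On the event of Lemma 2, the final matrix satisfies $\Psi(K)\le\frac1m\sum_t\hat L_t+19\alpha$.*

*Proof:* Put $\Psi^*=\frac1m\sum_t\hat L_t+18\alpha$. We claim that every iteration satisfies
$$\langle\nabla\Psi(K),E-K\rangle\le\Psi^*-\Psi(K).\tag{4}$$

In case (i), $\langle\bar A,K^*\rangle\le18\theta k=18\alpha$. Convexity gives
$$\langle\bar A,K\rangle\le\langle\bar A,K^*\rangle+\frac1m\sum_t(\phi_t(K^*)-\phi_t(K)).$$
Subtracting $\frac\theta4\operatorname{tr}_\pi K$ yields (4).

In case (ii), $\langle\nabla\Psi(K),E\rangle\le-4+2=-2$. Convexity gives $\langle\nabla\Psi(K),-K\rangle\le\Psi(0)-\Psi(K)\le2-\Psi(K)$. Adding these yields (4), since $\Psi^*\ge0$.

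Let $e_r$ be the value of $\Psi(K)-\Psi^*$ after iteration $r$. Since $\|E-K\|_{\max}\le2\Lambda^2$, Lemma 1 gives
$$e_r\le\frac{r-1}{r+1}e_{r-1}+\frac{4C_0}{(r+1)^2},\qquad C_0=8n^{2q}\Lambda^4 .$$
By induction, $e_r\le4C_0/(r+1)$. Hence $e_H\le8\Gamma/\Lambda\le\alpha$. ∎

## VI. Privacy and Risk Analysis

In this section we assume $\epsilon\le1$, $\delta\le1/2$ and
$$m\ge40\,\Lambda^{25}\,d^{2q}\ln(1/\delta)/\epsilon^2.\tag{5}$$

**Lemma 3 (End-to-end privacy).** *Algorithm 1 is device-level private. Moreover, replacing one device's dataset changes the law of the final $K$ by at most $1/(2\Lambda)$ in total variation.*

*Proof:* We have $\|\pi^t\|_1\le1$. By Lemma 1 and clipping, every reported vector has norm at most $\Gamma\Lambda\le\Lambda^2$. Each device makes at most $2\Lambda^{17}$ reports. Fact 1 therefore applies with
$$\mu^2=\frac{2\Lambda^{17}(2\Lambda^2)^2}{m\sigma^2}=\frac{8\Lambda^{25}D^2}m\le\frac{\epsilon^2}{5\ln(1/\delta)}.$$
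The matrix $K$ depends only on the averages. For these, Fact 1 applies with $\mu/\sqrt m\le1/\Lambda$ in place of $\mu$. ∎

**Theorem 3 (Excess risk).** *Let $q\ge1$ and $k^{1/(2q)}\sqrt{q/n}\le1$, and assume (5). For every loss and all distributions in Section III, the scheme has excess risk at most $26\,k^{1/(2q)}\sqrt{q/n}$.*

*Proof:* *Step 1: symmetrization.* Fix $t$, and imagine running the protocol with the last record of device $t$ replaced by the test record. By Lemma 3, the expected test loss changes by at most $1/\Lambda$.

In this experiment the device's $n$ records are exchangeable given $K$, and rule (3) commutes with permutations. Its expected test loss therefore equals $\mathbb E\,G_t$, where
$$G_t=\mathbb E_s\,\frac2n\sum_{i:s_i=1}\ell(\hat p_i,y_t^i)\le2 .$$
Here all $n$ signs are uniform, and $\hat p$ solves (3) on the same records that were used in the protocol.

*Step 2: bounding $G_t$.* Fix the data and $K$, and write $\Delta=\|(M-K_X)_+\|_F$. The mean over $s$ of the minimum of (3) is at most $\phi_t(K)$. The held-out loss minus objective (3) equals $\frac2n\sum_is_i\ell(p_i,y_t^i)-2\Delta^2$. Fact 2 thus gives
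$$G_t\le\phi_t(K)+\mathbb E_s\sup_{\tilde{\mathbb E}}\Big[\frac2n\langle s,p\rangle-2\Delta^2\Big].$$

If $\Delta\ge1$, the bracket is at most zero. Suppose $\Delta<1$. The polynomial $u^{2q}$ minus any of its tangent lines is nonnegative and univariate, hence a sum of squares. Therefore
$$\langle s,p\rangle^{2q}\le\tilde{\mathbb E}\langle s,z\rangle^{2q}\le(s^{\otimes q})^\top K_Xs^{\otimes q}+n^q .$$
Since $K\succeq0$ and $\mathbb E(\sum_is_i)^{2q}\le(2q-1)!!\,n^q\le(qn)^q$,
$$\mathbb E_s(s^{\otimes q})^\top K_Xs^{\otimes q}\le(qn)^q\sum_I\omega_I\,x_I^\top Kx_I\le(qn)^q\sum_a\pi_a^tK_{aa}.$$
Both steps use $|Y_{ab}|\le(Y_{aa}+Y_{bb})/2$ for $Y\succeq0$. Jensen's inequality now gives
$$G_t\le\phi_t(K)+2\sqrt{q/n}\,\Big(\sum_a\pi_a^tK_{aa}\Big)^{1/(2q)}+\frac2{\sqrt n}.$$

*Step 3: averaging.* Work on the event of Lemma 2. Use concavity, the bound $2u^{1/(2q)}\le4+u/4$ for $u\ge0$, and Theorem 2:
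$$\frac1m\sum_tG_t\le\frac1m\sum_t\phi_t(K)+2\alpha\Big(\frac{\operatorname{tr}_\pi K}k\Big)^{1/(2q)}+2\alpha\le\Psi(K)+6\alpha\le\frac1m\sum_t\hat L_t+25\alpha .$$
The failure event and Step 1 add at most $3/\Lambda\le\alpha$. Take expectations, and then the infimum over the benchmark parameters. ∎

Temporary dropouts affect only the running time, because the server can wait for a missing report. Suppose each device answers in each time slot with probability at least $1-p_{\max}$, independently. Then a round takes $O(\log(2m)/(1-p_{\max}))$ slots in expectation.

## VII. Trade-off between Accuracy and Privacy

The lower bounds below hold for all protocols. They cover in particular the data-independent dropouts and varying local work considered in [1], since these can be made part of a protocol's coins.

### A. A Family of Hard Instances

Fix integers $L\le16n$, $N$ and $\rho\ge1$, and put $\beta=\sqrt{L/(16n)}$. There are $L$ blocks of $N$ words. Word $\xi$ of block $i$ has a public feature vector $x(i,\xi)$ and a secret uniform sign $a_{i,\xi}$. Different blocks are independent, and the signs within a block are 3-wise independent.

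Let $h\in\{\pm1\}^L$ be a random vector such that $\hat h(I):=\mathbb E\prod_{i\in I}h_i$ vanishes for $0<|I|<\rho$. Each device independently draws a copy of $h$ and one uniform word $\xi_i$ from every block. Its clean labels are $b_i=h_ia_{i,\xi_i}$.

A record of this device has a uniform block $i$ and features $x(i,\xi_i)$. Its label is $b_i$ times an independent sign of mean $\beta$.

Put $\chi=e^\epsilon$ for device-level privacy, and $\chi=\exp((e^\epsilon-1)n/L)$ for record-level privacy.

**Lemma 4.** *If $m(6\chi L/N)^\rho\le1/5000$ and $mn\chi\delta\le1/5000$, then under any private protocol every device has expected hinge loss at least $1-\beta/2$.*

*Proof:* See Appendix C. ∎

### B. The Matching Lower Bound

**Theorem 4.** *Let $q\ge0$ be an integer, $k\ge2$, $\epsilon>0$, and $L=\min\{16n,\lceil k^{1/q}/8\rceil\}$. Suppose*
$$m\le\frac1{5000}\Big(\frac d{12\chi L^2}\Big)^{2q+2},\qquad\delta\le\frac1{5000\,mn\chi}.$$
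*Then every private protocol has excess hinge risk at least $\min\{1/2,\ k^{1/(2q)}/(23\sqrt n)\}$ on some instance with at most $k$ types of devices.*

*Proof:* Take $N=\lfloor d/L\rfloor\ge d/(2L)$, and let the $x(i,\xi)$ be distinct standard basis vectors. We need a vector $h$ with $\rho=2q+2$ and at most $k$ values. If $q=0$ or $L=1$, take the all-ones vector times a uniform sign.

Otherwise use the BCH construction of [9]. Identify the blocks with distinct nonzero elements of a field $\mathbb F$ of characteristic two and size at most $2L$. For uniform $c_0\in\mathbb F_2$ and $c_1,\dots,c_q\in\mathbb F$, set
$$h_i=(-1)^{c_0+\operatorname{Tr}(\sum_{j\le q}c_ji^{2j-1})}.$$
This takes at most $2(2L)^q\le k$ values, because $L\le k^{1/q}/4$.

If $\hat h(I)\ne0$, then $|I|$ is even and $\sum_{i\in I}i^{2j-1}=0$ for all $j\le q$. Squaring shows that all power sums of orders $1,\dots,2q$ vanish. By the Vandermonde determinant, $I$ is empty or $|I|\ge2q+2$.

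The model with weights $h_ia_{i,\xi}$ has hinge loss $1-\beta$ on every device of type $h$. By Lemma 4, the excess risk averaged over the instance is at least $\beta/2=\sqrt{L/n}/8$. Some instance attains this bound. ∎

*Proof of Theorem 1:* If $q\ge1$ and $\alpha\le1$, then $\Lambda=d^{o(1)}$. Condition (5) holds because $A>2q$, so Lemma 3 and Theorem 3 give the upper bound for both privacy notions. Otherwise the zero predictor gives it.

For the lower bound, the hypotheses imply $L=d^{o(1)}$ and $\chi=d^{o(1)}$. Since $0<A<2q+2$, Theorem 4 applies for large $d$. ∎

### C. Comparison with Two Baselines

Unknown relationships and an untrusted server are both needed for the staircase. The following bounds use standard arguments (compare [12], [26]).

**Proposition 1.** *Let $\epsilon\le1$ and $\delta\le1/2$, and protect whole devices.*

*(a) If the $v_t$ are known, then with $n=1$ and an untrusted server, excess risk $O(dk\sqrt{\log(1/\delta)}/(\epsilon\sqrt m))$ is attainable.*

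*(b) If the server is trusted, so that only its broadcast must be DP, then excess risk $O(\sqrt{\log(2k)/n})$ is attainable once $m\ge kdn\log(3n)/\epsilon$.*

*Proof:* (a) The objective is convex in $U$. The domain has dimension $dk$ and radius $\sqrt{dk}$, and each device's subgradient has norm at most one. Run $m$ steps of projected subgradient descent, with each device adding noise calibrated by Fact 1. The optimization error has the stated order, and the uniform sampling error is $O(\sqrt{dk/m})$.

(b) We may assume $n\ge2$. Restrict $U$ to a grid of spacing $1/n$. Score it by the average over devices of the least empirical loss over $v_t$, using half of each dataset. The score has sensitivity $2/m$.

Select $U$ by the exponential mechanism [25], and let each device fit $v_t$ on its other half. Selection costs $O(kd\log(3n)/(m\epsilon))$. By Hoeffding's inequality, the scores deviate uniformly from their means by $O(\sqrt{kd\log(3n)/m})$ in expectation. For fixed $U$, the $\ell_1$ ball has Rademacher complexity $O(\sqrt{\log(2k)/n})$. This bounds both the bias of the score and the error of the final fit. ∎

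### D. Models with Large Weights

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for large $d$. Let $\epsilon\le1$, $n\le\sqrt d/16$, and*
$$r=\Big\lfloor\frac{c\,(\ln d)^2}{\ln(2n)(\ln\ln d)^2}\Big\rfloor,\qquad m\le\frac{2^r}{10^6n},\qquad\delta\le\frac1{10^4mn}.$$
*For every record-level private protocol there are distributions with $\|x\|_1\le1$, and a vector $w$ with $\|w\|_2\le d$, such that the protocol's hinge risk exceeds that of some assignment $w_t\in\{0,w\}$ by at least $1/4$.*

The bound on $m$ is superpolynomial in $d$ whenever $\ln(2n)=o(\ln d/(\ln\ln d)^2)$. If the assignment were known, the problem would be convex and polynomially many devices would suffice.

*Proof:* Apply Lemma 4 with $L=16n$, $h\equiv1$, $\rho=1$ and words $\xi\in\{0,1\}^r$. Take $a_{i,\xi}=(-1)^{e_i+\langle g_i,\xi\rangle}$ for uniform $e_i\in\{0,1\}$ and $g_i\in\{0,1\}^r$. These signs are 3-wise independent. Here $\beta=1$ and $\chi\le1.12$, so the protocol's risk is at least $1/2$ for any public features.

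To build $w$, we interpolate parity on its typical range, as in [23]. Let $\kappa=\lceil\sqrt{r\ln(8L)/2}\rceil$. By Hoeffding's inequality, the integer $\langle g_i,\xi\rangle$ is within $\kappa$ of $\|g_i\|_1/2$ except with probability $1/(4L)$.

Lagrange interpolation on this range gives a polynomial in $\xi$ of degree at most $2\kappa$ that equals $a_{i,\xi}$ there. Its coefficients have $\ell_1$ norm at most $(2\kappa+1)(2r)^{2\kappa}$.

Let $x(i,\xi)$ list the multilinear monomials of $\xi$ of degree at most $2\kappa$, divided by $(2r)^{2\kappa}$, in coordinates reserved for block $i$. Then $\|x\|_1\le1$. Let $w$ list the coefficients, multiplied by the same factor. The dimension and $\|w\|_1$ are both at most $L(2r)^{6\kappa}$, which is at most $d$ for small $c$.

With probability at least $3/4$, all $L$ words of a device are typical, and then $w$ has zero loss on it. Assign $0$ to the other devices. The expected loss of this assignment is at most $1/4$. ∎

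## VIII. Related Work

Risk bounds for covariance-based multi-task learning appear in [10], and bounds for clustering users in [11]. Neither considers privacy. The private representation learning methods of [12], [13] rely on a trusted server, and [14] separates several trusted-server models. Private clustered learning is studied in [15], and user-level local estimation of mixture means in [16]. To our knowledge, no earlier work determines the minimax risk of clustered personalization with an untrusted server.

Higher moments are known to reduce the samples needed per task in mixed and list-decodable linear regression [17], [18]. Those works obtain batch sizes like $k^{1/q}$ at a cost exponential in $q$. They are nonprivate and make moment assumptions on the features. Here the distributions are arbitrary and the limit is information-theoretic. The exponent of $d$ is also determined exactly.

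Our upper bound borrows the idea of bounding the Rademacher complexity of a sum-of-squares relaxation from [19]. It borrows the noisy power method from [20] and private Frank–Wolfe over matrices from [27]. The freezing recursion and its growth analysis are what we add to reach $d^{2q}$.

Our hard instances are planted distributions with vanishing low-order moments, as in the statistical query bounds of [21]. Local privacy is polynomially equivalent to statistical queries [22], but this does not imply Theorem 4. The equivalence loses polynomial factors, and a record-level private device is only $n\epsilon$-private as a whole. Our truncation of the posterior follows the approach of [24].

## IX. Conclusion

For bounded mixtures of $k$ prototypes, and in the regime of Theorem 1, an untrusted server reaches excess risk $k^{1/(2q)}/\sqrt n$ with about $d^{2q}$ devices. It cannot improve this rate before it has about $d^{2q+2}$ devices. Learning a covariance is the first step of this staircase.

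The factor $\Lambda^{25}$ is large, so the protocol establishes the threshold and is not proposed for deployment. Exact thresholds remain open for $n$ polynomial in $d$ and for features bounded only in $\ell_2$. So does the record-level rate once $n$ is of order $k^{1/q}\log d$ or larger.

## Appendix A: Proof of Lemma 1

The function $\|Y_+\|_F^2$ is the squared distance from $Y$ to the negative semidefinite cone. It is convex, with 2-Lipschitz gradient $2Y_+$. Thus (1) is a partial minimum of a jointly convex function, and $\phi_t$ is convex.

Take a minimizer at $K$ and put $G=4(M-K_X)_+$. Using the same pseudo-expectation at $K+Y$ gives
$$\phi_t(K+Y)\le\phi_t(K)-\langle G,Y_X\rangle+2\|Y_X\|_F^2 .$$
A convex function with such an upper bound is differentiable at $K$. Hence $A_t=X^{\otimes q}G(X^{\otimes q})^\top\succeq0$. The stated inequality follows from $\|Y_X\|_{\max}\le\|Y\|_{\max}$.

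If $K\succeq0$, then $-K_X$ lies in the cone, so $\|G\|_F\le4\|M\|_F\le4n^q$. Every row of $G$ then has $\ell_1$ norm at most $4n^{2q}$. Therefore
$$\sum_b|(A_t)_{ab}|\le4n^{2q}\sum_I|x_{I,a}|\le\Gamma\pi_a^t .$$

The point mass at $z=0$ shows that $\phi_t(0)\le2$. Finally, let $z=\operatorname{sign}(v_{t,j})X^\top U_j$ with probability $|v_{t,j}|$, and $z=0$ with the remaining probability. This distribution lives on $[-1,1]^n$, has mean $X^\top Uv_t$, and has $M\preceq K_X^*$. Hence $\phi_t(K^*)\le\hat L_t$. ∎

## Appendix B: Proof of Lemma 2

Except with probability $2De^{-\Lambda^4/2}$, every coordinate of the noise in $\hat\pi$ is at most $1/D$ in absolute value. Then $\pi\ge\frac1m\sum_t\pi^t$ and $\sum_a\pi_a\le4$.

Fix an outer iteration. Use the inner product $\langle u,v\rangle_\pi=u^\top\Pi v$, and put $B=\Pi^{-1}\bar A-\theta I$. Both $B$ and the $P_j$ are self-adjoint for it, and $B\succeq-\theta I$. By Lemma 1, each row of $B$ has $\ell_1$ norm at most $2\Gamma$. Each coordinate of $\Pi^{-1}\zeta_j$ has standard deviation at most $\Lambda^{-2}$.

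*Step 1: bounded variances.* Given $V_0,\dots,V_{j-1}$, a fresh unclipped run is a centered Gaussian process. Let $\Sigma_j$ be the covariance of $u_j$. We maintain by induction that
$$(\Sigma_j)_{aa}\le16\ \text{ for all }a,\qquad\|\hat\Sigma_j-\Sigma_j\|_{\max}\le\Lambda^{-3}.\tag{6}$$

Under (6), a coordinate in $V_j$ has standard deviation at most $\sqrt2$ at time $j$. At time $j+1$ its standard deviation is at most $\sqrt2+\eta(8\Gamma+\Lambda^{-2})<4$. The other coordinates do not move. This gives the first bound at time $j+1$.

By Bernstein's inequality, each entry violates the second bound with probability $e^{-\Omega(\Lambda^2)}$. By the Gaussian tail bound, each coordinate of each iterate is clipped with probability $e^{-\Omega(\Lambda^2)}$. The whole algorithm has $\Lambda^{O(1)}D^2$ such events, so the total failure probability is at most $1/\Lambda$.

Assume that none occurs. The rest of the proof concerns one fresh unclipped run with the sets $V_j$ fixed.

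*Step 2: no growing direction survives.* We claim that
$$\langle e,Be\rangle_\pi\le\theta\|e\|_\pi^2\quad\text{for every }e\text{ supported on }V_T.\tag{7}$$
Suppose that a unit vector $e$ violates this.

Let $\Delta_j$ be the part of $u_j-u_{j-1}$ that is linear in $\zeta_0$. Because the sets are nested, (2) gives
$$\Delta_2=\eta^2P_1B\Pi^{-1}\zeta_0,\qquad\Delta_{j+1}=P_j(I+\eta B)\Delta_j\quad(j\ge2).$$
Run the adjoint recursion backwards: set $e_T=e$ and $e_j=P_{j-1}(I+\eta B)e_{j+1}$. Then $\langle e,\Delta_T\rangle_\pi=\langle e_2,\Delta_2\rangle_\pi$.

Going backwards, the sets grow, so $e_{j+1}$ is supported on $V_{j-1}$. Thus $e_j=Se_{j+1}$ for the positive semidefinite operator $S=P_{j-1}(I+\eta B)P_{j-1}$. Log-convexity of the moments $\langle v,S^iv\rangle_\pi$ gives
$$\frac{\langle Sv,S^2v\rangle_\pi}{\|Sv\|_\pi^2}\ge\frac{\|Sv\|_\pi}{\|v\|_\pi}\ge\frac{\langle v,Sv\rangle_\pi}{\|v\|_\pi^2}.$$
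On vectors supported on $V_{j-1}$, the Rayleigh quotients of $S$ and $I+\eta B$ agree. So the quotient stays at least $1+\eta\theta$ at every step. It follows that
$$\|Be_2\|_\pi\ge\theta\|e_2\|_\pi\ge\theta(1+\eta\theta)^{T-2}\ge\theta \exp(\Lambda) .$$

Now $\langle e_2,\Delta_2\rangle_\pi=\eta^2(Be_2)^\top\zeta_0$, and $\|Be_2\|_2\ge\|Be_2\|_\pi/2$. The noises are independent, so $\langle e,u_T-u_{T-1}\rangle_\pi$ has standard deviation at least $\eta^2\sigma\theta\exp(\Lambda)/2$. By the choice of $\Lambda$, this exceeds $16$. But (6) gives $\mathbb E\|u_T-u_{T-1}\|_\pi^2\le4\cdot64=16^2$. This contradiction proves (7).

*Step 3: little mass is frozen.* Let $F=[D]\setminus V_T$, and suppose $\sum_{a\in F}\pi_a\le\theta/\Gamma$. Split $w\in[-1,1]^D$ into its parts $w'$ on $V_T$ and $w''$ on $F$. By (7), $w'^\top\bar Aw'\le2\theta\|w'\|_\pi^2\le8\theta$. By Lemma 1, $w''^\top\bar Aw''\le\theta$. Since $\bar A\succeq0$, we get $w^\top\bar Aw\le18\theta$. This is case (i).

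*Step 4: much mass is frozen.* Suppose instead that $\sum_{a\in F}\pi_a>\theta/\Gamma$. A frozen coordinate keeps variance at least $1/2$, so (6) gives $\operatorname{tr}_\pi\hat\Sigma_T\ge\theta/(4\Gamma)$.

Put $Q(u)=\langle u,Bu\rangle_\pi$ and $v=P_jBu_j$. Since $B\succeq-\theta I$,
$$\mathbb E[Q(u_{j+1})\mid u_j]\ge Q(u_j)+2\eta\|v\|_\pi^2-\eta^2\theta\big(\|v\|_\pi^2+4\Lambda^{-4}\big)\ge Q(u_j)-\theta\Lambda^{-4}.$$
Summing over $T=\Lambda^2$ steps gives $\langle\bar A,\Sigma_T\rangle-\theta\operatorname{tr}_\pi\Sigma_T\ge-\theta\Lambda^{-2}$. By (6),
$$\langle\bar A,\hat\Sigma_T\rangle-\theta\operatorname{tr}_\pi\hat\Sigma_T\ge-\theta\Lambda^{-2}-(\Gamma+4\theta)\Lambda^{-3}\ge-\frac{\theta^2}{8\Gamma}\ge-\frac\theta2\operatorname{tr}_\pi\hat\Sigma_T .$$
Thus $\langle\bar A,E\rangle\ge4$. Also $\|\hat\Sigma_T\|_{\max}\le17$, so $\|E\|_{\max}\le544\Gamma/\theta^2\le\Lambda^2$. This is case (ii). ∎

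## Appendix C: Proof of Lemma 4

Fix a device $t_0$. For any other device write $Z=(Z_1,\dots,Z_L)$ with $Z_i=(\xi_i,b_i)$. In the *null experiment*, the inputs $Z$ of the other devices are independent and uniform. In the real experiment, given $a$, each has the following density relative to the uniform law:
$$g_a(Z)=\mathbb E_h\prod_i(1+h_ib_ia_{i,\xi_i})=1+\sum_{|I|\ge\rho}\hat h(I)\prod_{i\in I}b_ia_{i,\xi_i}.$$

Condition on the type, the words $\xi^*$ and the clean labels of $t_0$. Condition also on the blocks and noise signs of all records. The blocks of $a$ remain independent, and 3-wise independence gives
$$|\mathbb E\,a_{i,\xi}|=\mathbf 1[\xi=\xi_i^*],\qquad\mathbb E\,a_{i,\xi}a_{i,\xi'}=\mathbf 1[\xi=\xi'].\tag{8}$$
In the null experiment, $a$ is now independent of the transcript $\tau$ and of the other devices' inputs. Steps 1–3 concern one device $t\ne t_0$ in that experiment.

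*Step 1: privacy of one block.* Suppose the device has $c_i$ records in block $i$. The transcript is $(\epsilon_i,\delta_i)$-DP under a change of $Z_i$, where both parameters vanish if $c_i=0$. Otherwise they are $(\epsilon,\delta)$ at device level, and $(c_i\epsilon,\ c_ie^{(c_i-1)\epsilon}\delta)$ at record level by group privacy.

The multinomial counts satisfy $\mathbb E\prod_{i\in J}e^{\epsilon c_i}=(1+|J|(e^\epsilon-1)/L)^n$ and $\mathbb E\,c_ie^{\epsilon(c_i-1)}=\frac nL(1+(e^\epsilon-1)/L)^{n-1}$. So under either privacy notion,
$$\mathbb E\prod_{i\in J}e^{\epsilon_i}\le\chi^{|J|},\qquad\sum_i\mathbb E\,\delta_i\le n\chi\delta.\tag{9}$$

*Step 2: the posterior stays spread out.* Let $\mathcal B_i$ be the event that the realized $Z_i$ has probability above $e^{\epsilon_i}/N$ given $(\tau,Z_{<i})$. There are $2N$ possible values. An independent uniform value therefore meets this condition with probability at most $\Pr[\mathcal B_i]/(2e^{\epsilon_i})$. Privacy gives $\Pr[\mathcal B_i]\le\Pr[\mathcal B_i]/2+\delta_i$. Hence $\mathcal B=\bigcup_i\mathcal B_i$ has probability at most $2\sum_i\delta_i$.

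Let $\nu$ be the posterior law of $Z$ given $\tau$, restricted to the complement of $\mathcal B$ and not renormalized. Conditioning on successive coordinates shows that, for any set $I$ and any prescribed words $\xi_I^0$,
$$\nu(\xi_I=\xi_I^0)\le\prod_{i\in I}\frac{2e^{\epsilon_i}}N.\tag{10}$$

*Step 3: one device reveals little.* Write $R=\mathbb E[g_a(Z)\mid\tau,a]=1+G+G'$, where $G=\int(g_a-1)\,d\nu$ and $G'$ is the contribution of $\mathcal B$.

Expand $\mathbb E_aG^2$ as a sum over pairs $I,I'$ and an integral over $Z,Z'$. By (8), the integrand is at most one in absolute value. It vanishes unless $\xi_i=\xi_i^*$ on $I\setminus I'$, $\xi_i'=\xi_i^*$ on $I'\setminus I$, and $\xi_i'=\xi_i$ on $I\cap I'$.

Apply (10) first to $Z'$ and then to $Z$. The pair contributes at most $\prod_{i\in I\cup I'}2e^{\epsilon_i}/N$. At most $3^{|J|}$ pairs have union $J$. Put $\varrho=6\chi L/N\le1$ and average over the counts using (9):
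$$\mathbb E\,G^2\le\sum_{j\ge\rho}\binom Lj\Big(\frac{6\chi}N\Big)^j\le2\varrho^\rho .$$

By (8), we also have $\mathbb E_Z|\mathbb E_ag_a(Z)-1|\le\sum_{|I|\ge\rho}N^{-|I|}\le2(L/N)^\rho$. Therefore
$$\mathbb E|G'|\le\mathbb E[\mathbf 1_{\mathcal B}(g_a+1)]\le4n\chi\delta+2(L/N)^\rho .$$
Finally, $(\sqrt R-1)^2\le\min\{(R-1)^2,|R-1|\}\le4G^2+2|G'|$. Hence
$$\mathbb E(\sqrt R-1)^2\le9\varrho^\rho+8n\chi\delta .$$

*Step 4: conclusion.* Apply Fact 3 for each value of $a$ and of the conditioned variables, and average. The joint laws of these variables and $\tau$ in the two experiments satisfy
$$\mathrm{TV}^2\le4m(9\varrho^\rho+8n\chi\delta)\le\frac{68}{5000}<\frac1{64}.$$
By the rectangle property, the predictor $f$ of $t_0$ has the same law in both experiments given $\tau$ and that device's records. Clip $f$ to $[-1,1]$, which cannot increase the hinge loss. Its expected loss is then $1-\beta\,\mathbb E[b_if(x(i,\xi_i^*))]$, where $i$ is uniform and $b_i$ is the clean label of $t_0$.

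In the null experiment, $b_i$ is uniform, and the only information about it comes from the device's own $c_i$ noisy copies. The laws of these copies under $b_i=\pm1$ have Hellinger affinity $(1-\beta^2)^{c_i/2}$. Their total variation distance is therefore at most $\beta\sqrt{c_i}$. So the correlation above is at most $\beta\sqrt{n/L}=1/4$.

In the real experiment the correlation is at most $1/4+2\,\mathrm{TV}\le1/2$. ∎
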